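# Inference of a Rumor's Source in Nonamenable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A rumor spreads from an unknown vertex by the Independent Cascade Model with parameter $p$. At an unknown time we see only the vertices that are currently active. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau determined when the source can be detected on regular and Galton–Watson trees, and asked about networks with cycles.

We prove that weak detection is possible if and only if $p$ exceeds the percolation threshold on a large class of networks that need not resemble trees at any scale. The class contains every Cayley graph of every infinite, finitely generated linear group without infinite solvable normal subgroups, such as $\mathrm{SL}_n(\mathbb Z)$. It also contains all Cayley graphs of acylindrically hyperbolic groups, and products of these networks with each other and with $\mathbb Z^d$. The main tool holds on every nonamenable unimodular transitive graph: all equivariant Lipschitz observables of supercritical clusters are exponentially concentrated. On all such graphs, the number of active vertices determines the age of the rumor up to a bounded error.

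## 1 Introduction

In the Independent Cascade Model, a newly informed vertex has one round in which to pass a rumor to each neighbor, and each attempt succeeds with probability $p$. The *patient zero problem* asks where the rumor started. Berenbrink et al. [4] study the version in which the observer knows neither the elapsed time nor the previously informed vertices. On regular and Galton–Watson trees they show that the center of the active set is close to the source as soon as the rumor can survive. They ask for such thresholds on networks with cycles, and suggest bounded tree-width as a first case.

Their proof uses that different branches of a tree evolve independently and that all active vertices are equally far from the source. Both facts fail when there are cycles. The rumor takes detours and its branches collide. Above the uniqueness threshold, all surviving rumors even explore the same cluster.

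We replace independence by a concentration theorem. Take any quantity that changes by a bounded amount when the source is moved along a transmitting edge, such as the radius of the informed set. We show that on a nonamenable network it fluctuates by $O(1)$, however long the rumor has spread. We then show that the rumor attains its radius in enough directions to pin down its center. Hence the active set reveals the whole distance function to the source, up to an additive constant and a bounded error.

**Related Work.** Rigorous source detection began with Shah and Zaman [19] on trees. The vertex of smallest eccentricity, or Jordan center, is analyzed on trees in [4, 12, 18]. Zhu and Ying [22] also treat Erdős–Rényi graphs, given all informed vertices. We know of no published threshold for the problem of [4] beyond trees and locally tree-like graphs.

Hermon and Hutchcroft [8] proved that supercritical clusters on nonamenable transitive graphs have anchored expansion. Their cluster size estimate is our main probabilistic input. Hutchcroft [9] determined the logarithm of the number of active vertices up to $o(t)$ for all $p>p_c$, and up to $O(1)$ when the two-point function is bounded on $\ell^2$. Benjamini and Zeitouni [3] proved tightness of certain passage times on graphs with a recursive structure.

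The closest predecessor of our concentration theorem is the strong ergodicity theorem of Chifan and Ioana [6]. Combined with indistinguishability [15], as in Martineau [16], it gives a qualitative version on Cayley graphs, without a rate. Our resampling step is a probabilistic form of their spectral gap argument. We also use Virág's decomposition into islands and oceans [20], an argument of Pete [5], and the spectral gap of Bernoulli shifts (see [13]). The extension property in Section 3.2 is modeled on Yang's extension lemma [21].

## 2 Model and Results

Let $G=(V,E)$ be an infinite connected graph of finite degree $\Delta$, with graph metric $\operatorname{dist}$ and a fixed vertex $o$. We assume that $G$ is *nonamenable*, that is, $\inf|\partial W|/|W|>0$ over finite sets $W$. Let $\Gamma$ be a closed, transitive, unimodular group of automorphisms. The main example is a group acting on one of its Cayley graphs. See [14] for the mass-transport principle and the inequalities of Harris and Cheeger.

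Fix $p\in(0,1)$ and let $\eta\subseteq E$ contain each edge independently with probability $p$. These edges are *open*. Let $D_\eta$ be the distance along open edges. The cascade from $v$ has informed and active sets
$$B_t(v)=\{x:D_\eta(v,x)\le t\},\qquad X_t(v)=\{x:D_\eta(v,x)=t\}.$$
We write $v\leftrightarrow\infty$ if the open cluster $K(v)$ is infinite. Let $\theta=\mathbb P(o\leftrightarrow\infty)$, and let $p_c$ be the percolation threshold.

An estimator receives $G$, $p$ and $X_t=X_t(\omega)$, but neither the source $\omega$ nor $t$. It may be randomized. It achieves *weak detection* if
$$\liminf_{t\to\infty}\ \inf_{\omega\in V}\ \mathbb P(\text{the estimator outputs }\omega)>0 .$$

Our first theorem needs no further assumption on $G$. A measurable function $F(v)=F(v,\eta)$ is *equivariant* if $F(\gamma v,\gamma\eta)=F(v,\eta)$ for all $\gamma\in\Gamma$.

**Theorem 2.1 (concentration).** *Let $p>p_c$. There are $C,c>0$ such that the following holds for every equivariant $F$ with $|F(u)-F(v)|\le1$ on all open edges $uv$. If $m$ is a median of $F(o)$ given $o\leftrightarrow\infty$, then*
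$$\mathbb P\big(o\leftrightarrow\infty,\ |F(o)-m|>k\big)\le Ce^{-ck}\qquad\text{for all }k\ge0 .$$

Our estimator is the closest candidate of [4], computed in distances adapted to the network. A *gauge* is a $\Gamma$-invariant function $\rho:V^2\to[0,\infty)$ that vanishes on the diagonal, satisfies the triangle inequality, and has $\rho(v,u)\le\kappa\rho(u,v)$ for some constant $\kappa$. After rescaling we may assume $\rho\le\operatorname{dist}$.

A finite or countable family of gauges $(\rho_i)_{i\ge1}$ is *proper* if, for every sequence $(L_i)$, the graph distance is bounded on the pairs with $\rho_i(u,v)\le L_i$ for all $i$. Given such a family and summable weights $a_i>0$, put $\bar\rho=\sum_i a_i\rho_i$. When $X_t\neq\emptyset$, a *closest candidate* is any
$$\omega_c\in\operatorname*{arg\,min}_{w\in V}\ \sum_i a_i\max_{x\in X_t}\rho_i(w,x).$$
The minimum exists by properness.

**Theorem 2.2 (source detection).** *Let $\Lambda$ be a direct product of one or more infinite, finitely generated groups, with finitely many factors. Suppose that each factor is either linear over some field and without infinite solvable normal subgroups, or acylindrically hyperbolic. Let $G$ be any Cayley graph of $\Lambda$, or the Cartesian product of such a graph with $\mathbb Z^d$.*

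1. *If $p\le p_c$, no estimator achieves weak detection.*
2. *If $p>p_c$, there are a proper family of gauges, weights, and $C,c>0$ such that*
$$\mathbb P\big(\bar\rho(\omega_c,\omega)>k\mid X_t\ne\emptyset\big)\le Ce^{-ck}\qquad\text{for all }t,k\ge 0 .$$
*Consequently $\sup_t\mathbb P(\operatorname{dist}(\omega_c,\omega)>k\mid X_t\neq\emptyset)\to0$ as $k\to\infty$, and weak detection is possible.*
3. *If $p>p_c$, there is $C$ with the following property. For every estimator, every integer $k\ge1$ and every $t>2k+1$, some source and some time in $\{t,t+2k+1\}$ give a nonempty active set and an error of graph distance more than $k$ with probability at least $e^{-Ck}$.*

The linear groups need not be discrete in any Lie group. Acylindrically hyperbolic groups include the non-elementary hyperbolic and relatively hyperbolic groups and most mapping class groups [17].

Often one gauge suffices, and then the estimator does not use $p$. For $\mathrm{SL}_n(\mathbb Z)$ with $n\ge3$ it minimizes $\max_{x\in X_t}\|w^{-1}x\|$. Here $\ln\|g\|$ is comparable to word length [11], so the error has exponential tails in the graph metric. By part 3 this is optimal up to the constant in the exponent. For non-elementary hyperbolic groups one can take $\rho=\operatorname{dist}$. This special case covers all Cayley graphs of bounded tree-width with $p_c<1$, since their groups are virtually free [10].

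The elapsed time can be recovered on every graph of our model.

**Theorem 2.3 (age of the rumor).** *Let $G$ be nonamenable, transitive and unimodular, and let $p>p_c$. There are numbers $h_t$, an estimator $\hat t$ that uses only $|X_t|$, and $C,c>0$ such that*
$$\mathbb P\Big(\big|\ln|X_t|-h_t\big|+|\hat t-t|>k\ \Big|\ X_t\ne\emptyset\Big)\le Ce^{-ck}\qquad\text{for all }t,k\ge0 .$$

## 3 Proofs

Unless stated otherwise, $p>p_c$. Constants $C,c>0$ may change from line to line. They never depend on $t$, $k$ or $F$. The theorem of Hermon and Hutchcroft [8] states that, on every nonamenable transitive graph,
$$\mathbb P(n\le|K(o)|<\infty)\le e^{-c_pn}\quad\text{for all } n\ge 1 \text{ and some }c_p>0. \tag{1}$$
In particular, the event $\{X_t(o)\ne\emptyset\}$ contains $\{o\leftrightarrow\infty\}$ and exceeds it in probability by at most $e^{-c_pt}$.

### 3.1 Proof of Theorem 2.1

We first find an expanding subgraph close to every vertex of an infinite cluster. Let $\partial_\eta W$ be the set of open edges leaving $W$.

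**Lemma 3.1.** *There are $\alpha>0$ and an equivariant set $O=O(\eta)\subseteq V$ with the following properties.*

*(a) With probability at least $1-Ce^{-ck}$, every finite $W\ni o$ that is connected by its own open edges and has $|W|\ge k$ satisfies $|\partial_\eta W|>\alpha|W|$.*

*(b) Every finite $W\subseteq O$ has at least $\alpha|W|$ open edges to $O\setminus W$.*

*(c) $\mathbb P(o\leftrightarrow\infty,\ D_\eta(o,O)>k)\le Ce^{-ck}$.*

*Proof.* Fix $W\ni o$ of size $n$. The probability that $W$ is connected by its own open edges and has $|\partial_\eta W|\le\alpha n$ is at most
$$\mathbb P(K(o)=W)\,(1-p)^{-\alpha n}\sum_{j\le\alpha n}\binom{\Delta n}{j}\le\mathbb P(K(o)=W)\Big(\frac{e\Delta}{\alpha(1-p)}\Big)^{\alpha n}.$$
For small $\alpha$ the last factor is at most $e^{c_pn/2}$. Summing over $W$ and using (1) gives (a).

For finite $W$ put $I(W)=\alpha|W|-|\partial_\eta W|$. This function is supermodular. Call a finite set $A$ an *island* if $I(A')<I(A)$ for all $A'\subsetneq A$. For an island $A$ and any finite $W$,
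$$I(W\cup A)\ge I(W)+I(A)-I(A\cap W)\ge I(W),$$
and the last inequality is strict unless $A\subseteq W$. Applying this twice shows that the union of two islands is an island. Let $O$ be the set of vertices that lie in no island.

Suppose that $W\subseteq O$ violates (b). Take an island $A$ that contains all open neighbors of $W$ outside $O$. Then $I(A\cup W)>I(A)$. An inclusion-minimal maximizer of $I$ among the subsets of $A\cup W$ is an island. It therefore avoids $W$, lies in $A$, and has value at most $I(A)$. This contradiction proves (b).

If $o\leftrightarrow\infty$ and $B_k(o)$ misses $O$, then $B_k(o)$ lies in an island $A$. Let $W$ be the open component of $o$ within $A$. Then $|W|>k$ and $I(W)=I(A)-I(A\setminus W)>0$. So (c) follows from (a). ∎

**Lemma 3.2.** *Let $\zeta,\xi$ be independent Bernoulli percolations. Let $g(v)=g(v,\zeta,\xi)$ be bounded and equivariant, with $\mathbb E[g(v)\mid\zeta]=0$. Let $Q=Q_\zeta$ be an equivariant matrix of bounded range whose norm on $\ell^2(V)$ is at most $r$. Then*
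$$\mathbb E[(Qg)(o)^2]\le r^2\,\mathbb E[g(o)^2].$$

*Proof.* Given $\zeta$, expand $g(v)$ in the orthonormal product basis of functions of $\xi$. The coefficients $\hat g(v,S)$ are indexed by nonempty finite sets $S\subseteq E$ and are equivariant. Let $V(S)$ be the set of endpoints of $S$.

For equivariant $h\ge0$, let each $v$ spread the mass $h(v,S)$ evenly over $V(S)$. The mass-transport principle gives
$$\mathbb E\sum_Sh(o,S)=\mathbb E\sum_{S:\,o\in V(S)}\frac1{|V(S)|}\sum_vh(v,S).$$
Apply this to $h=(Q\hat g)^2$ and to $h=\hat g^2$. By Parseval's identity the left sides are $\mathbb E[(Qg)(o)^2]$ and $\mathbb E[g(o)^2]$. On the right sides, use $\|Q\hat g(\cdot,S)\|_2\le r\|\hat g(\cdot,S)\|_2$. ∎

We now prove the theorem. Let $\alpha$ be the constant of Lemma 3.1 at $p$. Choose $p'\in(p_c,p)$ so close to $p$ that $q=p'/p$ satisfies
$$\sum_{n\ge1}(e\Delta)^n(1-q)^{\alpha n}\le\tfrac12. \tag{2}$$
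Define $\varepsilon$ by $1-p=(1-p')(1-\varepsilon)$. Let $\zeta,\xi,\xi'$ be independent percolations with parameters $p',\varepsilon,\varepsilon$. Put $\eta=\zeta\cup\xi$ and $\eta'=\zeta\cup\xi'$. Let $O'=O(\zeta)$ be the set given by Lemma 3.1 at $p'$. Below, $j$ and $k$ are nonnegative integers.

**Step 1: resampling $\xi$ barely changes $F$.** Put $f(v)=F(v,\eta)-F(v,\eta')$ and $g=\operatorname{sign}f$. By symmetry, $\mathbb E[g(v)\mid\zeta]=0$.

Let $Q$ be the walk on $O'$ that crosses each $\zeta$-edge within $O'$ with probability $1/(2\Delta)$ and otherwise stays put. Set $Q=0$ outside $O'$. By Lemma 3.1(b) and Cheeger's inequality, $\|Q\|\le r$ for a deterministic $r<1$.

The function $f$ changes by at most $2$ along a $\zeta$-edge. So if $o\in O'$ and $|f(o)|>2k$, then $(Q^kg)(o)=\pm1$. Lemma 3.2 yields
$$\mathbb P(o\in O',\ |f(o)|>2k)\le r^{2k}.$$
Let $M(v)$ be the smallest median of $F(v,\eta)$ given $\zeta$. The symmetrization inequality gives
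$$\mathbb P\big(v\in O',\ |F(v,\eta)-M(v)|>2k\big)\le2r^{2k}. \tag{3}$$

**Step 2: nearby clusters agree.** Let $\operatorname{dist}(o,v)\le j$. Independently of $\zeta$, the set $\xi$ contains a fixed shortest path from $o$ to $v$ with probability at least $\varepsilon^j$. In that case $|F(o,\eta)-F(v,\eta)|\le j$. Hence (3) implies
$$\mathbb P\big(o,v\in O',\ |M(o)-M(v)|>4k+j\big)\le4\varepsilon^{-j}r^{2k}. \tag{4}$$

**Step 3: the common value is deterministic.** By Lemma 3.1(c), $\beta=\mathbb P(o\in O')>0$. Let $m$ be a median of $M(o)$ given $o\in O'$. The equivariant sets
$$A_\pm=\{v\in O':\pm(M(v)-m)\ge0\}$$
have densities $\beta_\pm\ge\beta/2$.

Let $P$ be the simple random walk operator of $G$. Nonamenability gives $\|P\|<1$. Apply Lemma 3.2, without conditioning, to $P^j$ and $g=\mathbf 1_{A_\pm}-\beta_\pm$. If $\operatorname{dist}(o,A_\pm)>j$, then $(P^jg)(o)=-\beta_\pm$. So this event has probability at most $4\beta^{-2}\|P\|^{2j}$.

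A ball of radius $j$ has at most $\Delta^{j+1}$ vertices. Together with (3) and (4) we obtain
$$\mathbb P\big(o\in O',\ |F(o,\eta)-m|>6k+j\big)\le2r^{2k}+8\beta^{-2}\|P\|^{2j}+4\Delta^{j+1}\varepsilon^{-j}r^{2k}.$$
Taking $j=\lfloor ak\rfloor$ for a small constant $a$ shows that $\mathbb P(o\in O',\,|F(o,\eta)-m|>k)\le Ce^{-ck}$.

By Lemma 3.1(c), the Lipschitz property and a union bound,
$$\mathbb P\big(o\leftrightarrow\infty\text{ in }\zeta,\ |F(o,\eta)-m|>k+j\big)\le Ce^{-cj}+C\Delta^{j+1}e^{-ck}.$$
Taking $j$ to be a small multiple of $k$ again, we get
$$\mathbb P\big(o\leftrightarrow\infty\text{ in }\zeta,\ |F(o,\eta)-m|>k\big)\le Ce^{-ck}. \tag{5}$$

**Step 4: from $\zeta$ to $\eta$.** Given $\eta$, the set $\zeta$ keeps each edge of $\eta$ independently with probability $q$. Let $v\in O(\eta)$. If the $\zeta$-component of $v$ within $O(\eta)$ is a finite set $W$, then the edges of Lemma 3.1(b) leaving $W$ have all been deleted. At most $(e\Delta)^n$ connected sets of size $n$ contain $v$. So by (2), this has conditional probability at most $1/2$.

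By Harris' inequality, $\mathbb P(o\leftrightarrow\infty\text{ in }\zeta\mid\eta)\ge q^j/2$ whenever $D_\eta(o,O(\eta))\le j$. Lemma 3.1(c) and (5) now give
$$\mathbb P\big(o\leftrightarrow\infty\text{ in }\eta,\ |F(o,\eta)-m|>k\big)\le Ce^{-cj}+2Cq^{-j}e^{-ck}.$$
Once more take $j$ to be a small multiple of $k$. The resulting bound places every conditional median of $F(o)$ within a constant of $m$, and the theorem follows. ∎

We will use the following immediate consequence, for $F$ as in the theorem:
$$\mathbb P(o\leftrightarrow\infty,\,F(o)\ge a)\ge\delta\quad\Longrightarrow\quad\mathbb P(o\leftrightarrow\infty,\,F(o)<a-k)\le C_\delta e^{-ck}. \tag{6}$$

### 3.2 Proof of Theorem 2.2

The graphs in the theorem are nonamenable Cayley graphs, since each factor of $\Lambda$ contains a nonabelian free group. For linear factors this is the Tits alternative. By transitivity we may take $\omega=o$ in the upper bounds.

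Fix a gauge $\rho$, write $\operatorname{ecc}(w,A)=\max_{x\in A}\rho(w,x)$, and define
$$R_t(v)=\operatorname{ecc}(v,B_t(v)),\qquad R_t^*(v)=\inf_{w\in V}\big[\operatorname{ecc}(w,B_t(v))-\rho(w,v)\big].$$
Both are increasing in $\eta$. For every $w$,
$$R_t^*(o)\le\operatorname{ecc}(w,B_t(o))-\rho(w,o)\le R_t(o). \tag{7}$$
If $uv$ is open, then $B_t(u)$ and $B_t(v)$ have Hausdorff distance at most $1$. So Theorem 2.1 applies to $R_t/2$ and $R_t^*/2$.

Let $m_t$ be the smallest median of $R_t(o)$ given $o\leftrightarrow\infty$. We call $\rho$ *spanning* if there are $b,\delta>0$ such that
$$\mathbb P\big(o\leftrightarrow\infty,\ R_t^*(o)\ge m_t-b\big)\ge\delta\qquad\text{for all }t. \tag{8}$$

**Proposition 3.3.** *If $\rho$ is spanning, then*
$$Z_t=\sup_{w\in V}\big|\operatorname{ecc}(w,X_t)-\rho(w,o)-m_t\big|$$
*satisfies $\mathbb P(Z_t>k\mid X_t\ne\emptyset)\le Ce^{-ck}$ for all $t$ and $k$.*

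*Proof.* The claim is trivial for bounded $\rho$, so let $\rho$ be unbounded. Theorem 2.1 and (6)–(8) give the estimate for the informed set:
$$\mathbb P\Big(o\leftrightarrow\infty,\ \sup_w|\operatorname{ecc}(w,B_t(o))-\rho(w,o)-m_t|>k\Big)\le Ce^{-ck}. \tag{9}$$
To pass to the active set, we show that there is a constant $s$ with
$$m_{t+s}\ge m_t+1\qquad\text{for all }t. \tag{10}$$

Call $v$ *good* if $v\leftrightarrow\infty$ and $R_t^*(v)\ge m_t-b$. Put $L=(1+\kappa)(b+1)$. Choose $u$ with $\rho(o,u)\ge L$ and let $r=\operatorname{dist}(o,u)$. Let $A$ be the set of good $v$ for which some good $v'\in B_r(v)$ has $\rho(v,v')\ge L$. By Harris' inequality, $\mathbb P(o\in A)\ge\delta^2p^r$.

Apply (6) to $F(v)=-\min\{D_\eta(v,A),s_0\}$ with a large constant $s_0$. Given $o\leftrightarrow\infty$, the set $B_{s_0}(o)$ then meets $A$ with probability greater than $1/2$.

When this happens, take such $v$ and $v'$. Since $L\le\kappa\rho(o,v)+\rho(o,v')$, some good $y\in B_{s_0+r}(o)$ has $\rho(o,y)\ge b+1$. Therefore
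$$R_{t+s_0+r}(o)\ge\operatorname{ecc}(o,B_t(y))\ge\rho(o,y)+R_t^*(y)\ge m_t+1 .$$
This proves (10) with $s=s_0+r$.

Let $k$ be an integer and $t'=t+s(2k+1)$. Suppose that the supremum in (9) is at most $k$ at both times $t$ and $t'$. Then for every $w$,
$$\operatorname{ecc}(w,B_{t'}(o))\ge\rho(w,o)+m_t+k+1>\operatorname{ecc}(w,B_t(o)).$$
So a vertex attaining the left side was informed after time $t$. It has an ancestor in $X_t$ within distance $t'-t$. It follows that
$$-s(2k+1)\le\operatorname{ecc}(w,X_t)-\rho(w,o)-m_t\le k .$$
Thus $\mathbb P(o\leftrightarrow\infty,\,Z_t>k)\le Ce^{-ck}$. Finally, $Z_t\le2t$ whenever $X_t\ne\emptyset$, so by (1) finite clusters contribute at most $e^{-c_pk/2}$. ∎

It remains to find spanning gauges. We say that $\rho$ has the *extension property* if there are a finite cover $V=V_1\cup\dots\cup V_N$, a finite set $T\subseteq\Gamma$ and a constant $b_0$ such that, for all $w\in V$ and $j\le N$, some $\gamma\in T$ satisfies
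$$\rho(w,\gamma x)\ge\rho(w,o)+\rho(o,x)-b_0\qquad\text{for all }x\in V_j .$$

**Lemma 3.4.** *A gauge with the extension property is spanning.*

*Proof.* For some $j$, the increasing event
$$\mathcal A=\{o\leftrightarrow\infty,\ \rho(o,x)\ge m_t\text{ for some }x\in B_t(o)\cap V_j\}$$
has probability at least $\theta/(2N)$. Let $r=\max_{\gamma\in T}\operatorname{dist}(o,\gamma o)$. By Harris' inequality, with probability at least $(\theta p^r/(2N))^{|T|}$ all translates $\gamma\mathcal A$ with $\gamma\in T$ occur and a shortest path from $o$ to each $\gamma o$ is open.

On this event, given $w$, choose $\gamma$ by the extension property. There is $x\in V_j$ with $\rho(o,x)\ge m_t$ and $\gamma x\in B_{t+r}(o)$. Hence $\operatorname{ecc}(w,B_t(o))\ge\rho(w,o)+m_t-b_0-r$. ∎

Linear groups need a different argument, because the relevant fields need not be locally compact. Let $\mathbb K$ be either $\mathbb C$ or a field with an ultrametric absolute value. Give $\mathbb K^n$ the Euclidean norm in the first case and the maximum norm in the second. Matrices and linear forms carry the operator norm.

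**Proposition 3.5.** *Let $G$ be a Cayley graph of $\Gamma$, with $o=1$. Let $g\mapsto\hat g\in\mathrm{SL}_n(\mathbb K)$ be multiplicative up to $n$-th roots of unity, and suppose that the matrices $\hat g$ span the full matrix algebra. Then $\rho(u,v)=\ln\|\hat u^{-1}\hat v\|$ is a spanning gauge.*

*Proof.* Roots of unity affect neither norms nor subspaces, so we drop the hats. Since $\|g\|\ge1$ and $\|g^{-1}\|\le\|g\|^{n-1}$, the function $\rho$ is a gauge. Spanning is invariant under rescaling, so we do not normalize $\rho$.

Call a subspace $U\subseteq\mathbb K^n$ *$\sigma$-covered* if
$$\max_{x\in B_t(o)}\|a\circ x\|\ge\sigma e^{m_t}\,\|a|_U\|\qquad\text{for all linear forms }a .$$
This is an increasing event. If $\mathbb K^n$ is $\sigma$-covered, then $R_t^*(o)\ge m_t+\ln\sigma$. To see this, take $a=a_0\circ w^{-1}$, where $a_0$ is a form of norm one with $\|a\|=\|w^{-1}\|$.

So it suffices to find, for $j=1,\dots,n$, constants $\sigma_j,\delta_j>0$ such that
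$$\mathbb P\big(o\leftrightarrow\infty,\ \text{some }j\text{-dimensional subspace is }\sigma_j\text{-covered}\big)\ge\delta_j. \tag{11}$$
If $R_t(o)\ge m_t$, choose $x\in B_t(o)$ and a unit vector $y$ with $\|xy\|\ge e^{m_t}$. The line through $xy$ is $1$-covered. This proves (11) for $j=1$.

Now let $1\le j<n$. On the $j$-dimensional subspaces define $\mathfrak d(U,U')$ as the larger of
$$\sup_{0\ne u'\in U'}\ \inf_{u\in U}\frac{\|u'-u\|}{\|u'\|}$$
and the same quantity with $U,U'$ exchanged. Over $\mathbb C$ this is the usual metric on a compact Grassmannian. Otherwise it is an ultrametric. Each $g$ acts with Lipschitz constant at most $\|g\|\|g^{-1}\|$.

*Every subspace is moved by a definite amount.* Fix a finite set $T\ni1$ in $\Gamma$ that spans the matrix algebra. Each matrix unit can be written as $\sum_{\gamma\in T}\lambda_\gamma\gamma$ with $\sum|\lambda_\gamma|\|\gamma\|\le H$, for a constant $H$.

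Given $U$, choose $u\in U$ whose largest coordinate equals $1$. Also choose a form vanishing on $U$ whose largest coefficient, say the $i$-th, equals $1$. Both have norm at most $\sqrt n$. So the basis vector $e_i$ has distance at least $1/\sqrt n$ from $U$. Some matrix unit maps $u$ to $e_i$, and therefore
$$\max_{\gamma\in T}\mathfrak d(U,\gamma U)\ge\frac1{nH}. \tag{12}$$

*Every distribution of subspaces can be split.* We claim that there are $\varepsilon,\beta\in(0,1/3]$ with the following property. For each finitely supported probability measure $\mu$ on $j$-dimensional subspaces, there are sets $\mathcal U,\mathcal U'$ of measure at least $\beta$ and $\gamma\in T$ with
$$\mathfrak d(U,\gamma U')\ge\varepsilon\qquad\text{for all }U\in\mathcal U,\ U'\in\mathcal U'. \tag{13}$$

Choose $\varepsilon$ with $(2+\max_{\gamma\in T}\|\gamma\|\|\gamma^{-1}\|)\varepsilon\le1/(nH)$. If some open $\varepsilon$-ball has measure at least $\beta$, take it for both sets and apply (12) to its center. Over $\mathbb C$, compactness gives such a ball once $\beta$ is small enough.

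In the ultrametric case, the open $\varepsilon$-balls form a partition into sets at mutual distance at least $\varepsilon$. If each has measure less than $\beta$, group them into two sets of measure at least $1/3$ and take $\gamma=1$. This proves the claim.

*The induction step.* On the event in (11), select a covered subspace as a function of $B_t(o)$, and let $\mu$ be its conditional law. Let $\mathcal A$ be the event that $o\leftrightarrow\infty$ and some member of $\mathcal U$ is $\sigma_j$-covered. Define $\mathcal A'$ likewise with $\mathcal U'$. Put $r=\max_{\gamma\in T}\operatorname{dist}(o,\gamma)$.

By Harris' inequality, with probability at least $\delta_{j+1}=(\beta\delta_j)^2p^r$ the events $\mathcal A$ and $\gamma\mathcal A'$ occur and a shortest path from $o$ to $\gamma$ is open. Then for some $U'\in\mathcal U'$ and all $a$,
$$\max_{x\in B_t(\gamma)}\|a\circ x\|\ge\sigma_je^{m_t}\|(a\circ\gamma)|_{U'}\|\ge\sigma_je^{m_t}\|\gamma^{-1}\|^{-1}\|a|_{\gamma U'}\| .$$
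Every $x\in B_t(\gamma)$ equals $x'g$, with $x'\in B_t(o)$ and $g$ of word length at most $r$. So for a constant $\sigma>0$, both $\gamma U'$ and some $U\in\mathcal U$ are $\sigma$-covered.

By (13), one of these two subspaces contains a vector $z\ne0$ at distance at least $\varepsilon\|z\|/2$ from the other, which we call $W$. Let $y=u+\lambda z$ with $u\in W$. Then $\|\lambda z\|\le2\|y\|/\varepsilon$ and $\|u\|\le3\|y\|/\varepsilon$. Hence $W+\mathbb Kz$ is $(\sigma\varepsilon/5)$-covered. This proves (11) for $j+1$. ∎

**Lemma 3.6.** *Every graph in Theorem 2.2 has a proper family of spanning gauges.*

*Proof.* First let $\Lambda$ be linear. A composition series over the algebraic closure gives finitely many irreducible representations. In each of them, rescale the generators to determinant one. By Burnside's theorem, the resulting maps $g\mapsto\hat g$ span the full matrix algebras. The elements that are scalar in all these representations form a solvable normal subgroup, which is finite by assumption. All entries of the matrices $\hat g$ lie in a finitely generated integral domain $A$.

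We use a theorem of Guentner, Higson and Weinberger [7, Section 2]. The fraction field of such a ring has countably many absolute values $|\cdot|_i$, each ultrametric or induced by an embedding into $\mathbb C$, such that
$$\{a\in A:|a|_i\le L_i\text{ for all }i\}$$
is finite for every sequence $(L_i)$.

Proposition 3.5 gives one spanning gauge for each representation and each absolute value. Bounds on all these gauges at $(1,g)$ leave finitely many choices for the matrices $\hat g$, and hence for $g$. So the family is proper.

If $\Lambda$ is acylindrically hyperbolic, Appendix A constructs a single proper gauge with the extension property, and Lemma 3.4 applies.

For a product, pull back the gauges of the factors. The extension property and the hypotheses of Proposition 3.5 are preserved under pullback by a surjective homomorphism.

For a Cartesian factor $\mathbb Z^d$, add the gauges $|u_i-v_i|$, and for these include the coordinate reflections in $\Gamma$. The cover by $\{x_i\ge0\}$ and $\{x_i\le0\}$ gives the extension property, with $T$ consisting of the identity and the $i$-th reflection. In all cases the union of the families is proper. ∎

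**Proof of Theorem 2.2 (1).** For $p\le p_c$ we have $\theta=0$, where the critical case is the theorem of [2]. So $X_t=\emptyset$ with probability $1-o(1)$. On this input the output has a fixed law on the infinite set $V$, and the infimum of its point masses is zero. ∎

**Proof of Theorem 2.2 (2).** Take the family of Lemma 3.6, and let $Z_{i,t}$ be the variable of Proposition 3.3 for $\rho_i$. There are constants $K_i\ge1$ with
$$\mathbb E[e^{Z_{i,t}/K_i}\mid X_t\ne\emptyset]\le2\qquad\text{for all }t .$$
Put $a_i=2^{-i}/K_i$ and $Z=\sum_ia_iZ_{i,t}$. By convexity, $\mathbb E[e^Z\mid X_t\neq\emptyset]\le2$.

For every $w$, the function minimized by $\omega_c$ is within $Z$ of $\bar\rho(w,o)+\sum_ia_im_{i,t}$. Comparing its values at $\omega_c$ and $o$ gives $\bar\rho(\omega_c,o)\le2Z$. This proves the tail bound, and properness gives the statement on graph distance.

Finally, choose $k$ with $\mathbb P(\operatorname{dist}(\omega_c,o)\le k\mid X_t\ne\emptyset)\ge1/2$ for all $t$. A uniformly random vertex within distance $k$ of $\omega_c$ is the source with probability at least $\theta/(2\Delta^{k+1})$. ∎

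**Proof of Theorem 2.2 (3).** Put $n=2k+1$. An infinite self-avoiding path from $o$ has a last vertex at distance $n$ from $o$. So some $v$ at distance $n$ is, with probability at least $\theta\Delta^{-n}$, joined to infinity by an open path that stays at distance at least $n$ from $o$.

Require in addition that a fixed shortest path from $o$ to $v$ is open, and that all other edges at its first $n$ vertices are closed. These requirements concern different edges. The joint probability is therefore at least $\theta\,(p(1-p)^\Delta/\Delta)^n$.

On this event $X_{t+n}(o)=X_t(v)\ne\emptyset$ for $t>n$. No output is within distance $k$ of both $o$ and $v$. So one of the two cases has at least half of this error probability. ∎

### 3.3 Proof of Theorem 2.3

If $uv$ is open, then $|B_t(u)|\le|B_{t+1}(v)|\le(\Delta+1)|B_t(v)|$. Let $h_t$ be the smallest median of $\ln|B_t(o)|$ given $o\leftrightarrow\infty$. By Theorem 2.1,
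$$\mathbb P\big(o\leftrightarrow\infty,\ \big|\ln|B_t(o)|-h_t\big|>k\big)\le Ce^{-ck}. \tag{14}$$

Every open edge leaving $B_s(o)$ ends in $X_{s+1}(o)$. By Lemma 3.1(a), on $\{o\leftrightarrow\infty\}$ and outside an event of probability $Ce^{-ct}$,
$$|X_{s+1}(o)|\ge(\alpha/\Delta)\,|B_s(o)|\qquad\text{for all }s\ge t-1. \tag{15}$$
In that case $\ln|X_t|$ is within a constant of $\ln|B_t(o)|$. Moreover, $|\ln|X_t|-h_t|\le t\ln(\Delta+1)$ whenever $X_t\ne\emptyset$. So the exceptional event and the finite clusters in (1) are absorbed into the bound, and
$$\mathbb P\big(\big|\ln|X_t|-h_t\big|>k\mid X_t\ne\emptyset\big)\le Ce^{-ck}.$$

For all large $t$, (14) and (15) imply $h_{t+s}-h_t\ge s\ln(1+\alpha/\Delta)-C$ for every $s\ge0$. Since $h_t$ is nondecreasing, this holds for all $t$ after increasing $C$.

Let $\hat t$ minimize $|\ln|X_t|-h_s|$ over $s$. Then $|h_{\hat t}-h_t|\le2\,|\ln|X_t|-h_t|$, so $|\hat t-t|\le C\,(1+|\ln|X_t|-h_t|)$. ∎

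## 4 Conclusion

On the networks of Theorem 2.2, the source can be weakly detected exactly when the rumor can survive. The proof treats the uniqueness and nonuniqueness phases of percolation alike.

Theorems 2.1 and 2.3 hold on all nonamenable Cayley graphs, but we have not proved Theorem 2.2 in that generality. For an arbitrary nonamenable linear group, our proof locates the source only modulo a solvable normal subgroup. The product of a free group with the Heisenberg group is a natural test case. Amenable networks, such as lattices and the random geometric graphs simulated in [4], lack the spectral gap that we use. We have also not studied the running time of the estimator.

## A Appendix: The Gauge for Acylindrically Hyperbolic Groups

Let $\Gamma$ be finitely generated and acylindrically hyperbolic. By [1], it has a possibly infinite generating set whose Cayley graph $Y$ is quasi-isometric to a tree, and on which it acts non-elementarily and acylindrically. Acylindricity implies that for every $J$ there is $L$ such that, whenever $d_Y(x,y)\ge L$, only finitely many elements move both $x$ and $y$ by at most $2J$.

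Write $(x|y)_u=\frac12\big(d_Y(x,u)+d_Y(y,u)-d_Y(x,y)\big)$. There are constants $\delta,\mu,c_0$ with the following properties.

- **(Y1)** $(x|z)_u\ge\min\{(x|y)_u,(y|z)_u\}-\delta$. This is hyperbolicity.
- **(Y2)** Every path from $x$ to $y$ comes within $(x|y)_u+\mu$ of $u$. This holds for geodesics by hyperbolicity, and then for all paths by [1, Lemma 2.18].
- **(Y3)** For every $L$ there are $f_1,f_2,f_3$ with $d_Y(1,f_i)\ge L$ such that the six elements $f_i^{\pm1}$ have pairwise Gromov products at most $c_0$ at $1$. Take high powers of three independent loxodromic elements, which exist by [17, Theorem 1.1].

Put $c_1=c_0+\delta$, $c_2=c_0+2\delta$ and $J=2(c_2+\mu)+1$. Fix $L>J+c_1+c_2$ large enough for acylindricity, and fix the $f_i$.

**Choosing the cover.** By (Y1), each point has Gromov product greater than $c_1$ at $1$ with at most one of the six elements. So the sets
$$V_j=\{x:(x|f_i^{-1})_1\le c_1\text{ for both }i\ne j\},\qquad j=1,2,3,$$
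cover $\Gamma$. Let $T=\{f_1^2,f_2^2,f_3^2\}$.

Given $w$ and $j$, choose $i\ne j$ with $(w|f_i)_1\le c_1$. Put $f=f_i$ and $\gamma=f^2$. For all $x\in V_j$,
$$(w|f)_1\le c_1,\qquad(f|\gamma x)_\gamma\le c_1,\qquad(w|\gamma x)_f\le c_2. \tag{16}$$
The first two bounds hold by construction. They imply that $(1|w)_f$ and $(\gamma x|\gamma)_f$ are at least $L-c_1>c_2$. Since $(1|\gamma)_f\le c_0$, two applications of (Y1) give the third bound.

This step used only (Y1) and (Y3). For a non-elementary hyperbolic group it therefore applies to $G$ itself, and (16) gives the extension property for $\operatorname{dist}$.

**Defining the gauge.** There is an increasing function $\Theta:\mathbb N\to\mathbb N$ with $\Theta(n)\ge2n+1$ such that, for all $f\in\{f_i^{\pm1}\}$,
$$d_Y(1,a)\le J\ \text{ and }\ d_Y(f,u)\le J\quad\Longrightarrow\quad\operatorname{dist}(1,a)\le\Theta(\operatorname{dist}(a,u)). \tag{17}$$
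Indeed, a bound on $\operatorname{dist}(a,u)$ leaves finitely many values of $a^{-1}u$. If $(a,u)$ and $(a',u')$ give the same value for the same $f$, then $a'a^{-1}$ moves both $1$ and $f$ by at most $2J$. So acylindricity leaves finitely many choices of $a$.

Let $n_0=0$, $n_{i+1}=\Theta(n_i)$ and $\varphi(n)=\min\{i:n\le n_i\}$. Then $\varphi$ is nondecreasing and unbounded, and $\varphi(\Theta(n))\le\varphi(n)+1$. It is subadditive, because $\varphi(2n)\le\varphi(n)+1$ and $\varphi(n)\ge1$ for $n\ge1$.

A *chain* is a sequence $y_0,\dots,y_\ell$ in $\Gamma$ with $d_Y(y_i,y_{i+1})\le J$ for all $i$. Its cost is $\sum_i\varphi(\operatorname{dist}(y_i,y_{i+1}))$. Let $\rho(u,v)$ be the least cost of a chain from $u$ to $v$. This is an invariant metric. Subadditivity gives $\rho\ge\varphi\circ\operatorname{dist}$, so $\rho$ is proper.

**Verifying the extension property.** By (Y2), a chain from $y$ to $z$ with $(y|z)_u\le c_2$ contains a point within $Y$-distance $J$ of $u$. Take a cheapest chain from $w$ to $\gamma x$. By (16), it contains a point $u_1$ with $d_Y(u_1,f)\le J$.

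Both $(u_1|f)_1$ and $(u_1|f)_\gamma$ are at least $L-J>c_2$. So (Y1) and (16) give $(w|u_1)_1\le c_2$ and $(u_1|\gamma x)_\gamma\le c_2$. Hence the chain contains a point $u_0$ before $u_1$ with $d_Y(u_0,1)\le J$, and a point $u_2$ after $u_1$ with $d_Y(u_2,\gamma)\le J$.

By (17),
$$\rho(u_0,1)\le\varphi(\operatorname{dist}(u_0,1))\le\varphi(\operatorname{dist}(u_0,u_1))+1\le\rho(u_0,u_1)+1 .$$
Translating by $\gamma^{-1}$ and using $f^{-1}$ in place of $f$, we get $\rho(\gamma,u_2)\le\rho(u_1,u_2)+1$ in the same way. Therefore
$$\rho(w,\gamma x)\ge\rho(w,u_0)+\rho(u_0,u_1)+\rho(u_1,u_2)+\rho(u_2,\gamma x)\ge\rho(w,1)+\rho(1,x)-2 .$$
This is the extension property. ∎
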